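# Trial generalizability and the common information of participation and treatment effect

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimators that generalize a randomized trial to the population of an observational study usually require the sampling score or the outcome model to be learned quickly. We show that only the information shared by the two has to be small. Let the sampling mechanism and the conditional average treatment effect (CATE) be drawn from a joint law whose Wyner common information is at most $k$. In the worst case over such laws, the best mean absolute error for the population average effect, with $n$ trial patients, has exact order $\min(1,n^{-1/2}+k/n)$. No smoothness, sparsity or dimension condition is imposed. The rate is attained by an augmented calibration weighting estimator that uses a prior for the CATE and no model for the sampling score. If $k=o(n^{1/2})$, arbitrarily slow consistency of the nuisance estimators suffices to reach the semiparametric efficiency bound, and this threshold is sharp. Further dependence, with conditional mutual information $\ell$, costs $(\ell/n)^{1/2}$, which is optimal up to a logarithmic factor. A nonparametric form of double robustness follows.

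## 1 Introduction

A randomized controlled trial (RCT) identifies the effect of a treatment among patients like those it enrolls. An observational study (OS) that represents the target population lets one carry this effect over to that population. The usual tools are outcome regression and weighting by the sampling score, the probability of trial participation given covariates (Dahabreh et al., 2019).

Lee et al. (2023) derived the efficiency bound for the population average treatment effect (ATE) and attained it with an augmented calibration weighting (ACW) estimator. Their Theorem 4 requires that (C1) both nuisance functions be estimated consistently, and that (C2) the product of the two errors be $o_p(n^{-1/2})$. With $p$ covariates, their sieve meets these conditions when both functions have more than $4p$ derivatives.

Conditions like (C2) are standard (Chernozhukov et al., 2018) but hard to defend. Participation reflects referral, geography and eligibility, while the treatment effect reflects biology. Neither need be simple. Worst-case theory says that some condition of this kind is unavoidable (Robins and Ritov, 1997; Robins et al., 2009; Balakrishnan et al., 2023). Those lower bounds, however, place the same intricate pattern in both functions.

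Lee et al. distinguish confounders, which enter both mechanisms, from instrumental and precision variables, which enter one. We ask the corresponding question about the functions themselves. Must one pay for the complexity of each, or only for what they share?

We show that only the shared part counts, and that the common information of Wyner (1975) measures it. This is the least information that a latent variable must carry to make the two mechanisms conditionally independent. Common information $k$ costs $k/n$, and the unshared parts cost $n^{-1/2}$ however complex they are. Condition (C2) can therefore be replaced by $k=o(n^{1/2})$, and no larger order is possible. The guarantees average over the unshared part of the CATE, and they hold for every sampling mechanism with overlap.

## 2 Basic Setup

### 2.1 Notation: two data sources and two mechanisms

Let $X\in\mathbb R^p$ be the covariates, $A\in\{0,1\}$ the treatment, and $Y(0),Y(1)\in[0,1]$ the potential outcomes. The RCT provides $n$ independent copies of $(X,A,Y)$ with $X\sim P$. An independent OS provides a simple random sample $\tilde X_1,\dots,\tilde X_m$ from the target law $Q$, with empirical law $Q_m$. We take $m\ge n=2N\ge 8$.

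Write $Qf=\int f\,dQ$, and let $\|\cdot\|$ be the norm of $L_2(P)$. The CATE is $\tau(x)$, and the ATE is $\tau_0=Q\tau$. We call $S=(P,Q)$ the *sampling mechanism*.

### 2.2 Identification assumptions

**Assumption 1 (Consistency and randomization).** In the RCT, $Y=Y(A)$, and $A$ is independent of $\{X,Y(0),Y(1)\}$ with known mean $\pi_A\in(0,1)$.

**Assumption 2 (Generalizability of the CATE).** The conditional mean of $Y(1)-Y(0)$ given $X$ equals $\tau(X)$ in both populations.

**Assumption 3 (Positivity).** The ratio $w=dQ/dP$ exists and is at most a known constant $B\ge2$.

The ratio $w$ is proportional to the inverse sampling score. Below, $c$ and $C$ are positive constants that depend only on $B$ and $\pi_A$.

Put $c_A=1/\min(\pi_A,1-\pi_A)$. For a function $h$ with values in $[0,1]$, define

$$Z(h)=\frac{(A-\pi_A)\{Y-h(X)\}}{\pi_A(1-\pi_A)}.$$

Then $|Z(h)|\le c_A$ and $E\{Z(h)\mid X\}=\tau(X)$. With $\mu_a(X)=E(Y\mid X,A=a)$, the choice of least variance is $b=(1-\pi_A)\mu_1+\pi_A\mu_0$.

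For each patient we also draw a sign $Y^*$ with conditional mean $Z(1/2)/c_A$. Its law involves no outcome model beyond the CATE:

$$\Pr(Y^*=y\mid X)=\{1+y\,\tau(X)/c_A\}/2,\qquad y=\pm1. \tag{1}$$

Let $\mathcal D$ consist of the $n$ pairs $(X_i,Y_i^*)$ and the OS covariates.

### 2.3 Information shared by the mechanisms

The *state* consists of $S$, $\tau$ and the conditional law of the outcomes. We allow it to be random, with any law satisfying Assumptions 1–3. Expectations average over the state and the data. Let $U$ be any latent variable distributed jointly with the state, such that the data depend on $U$ only through the state. All parameters lie in standard Borel spaces, and all functions are jointly measurable in their parameter and in $x$.

The analyst specifies a two-stage prior for the CATE alone: first $u\sim\lambda$, and then $\tau\sim\nu_u$. Each $\nu_u$ is a law on functions with values in $[-1,1]$. The prior need not be correct. With $\mathcal L$ denoting a law and KL the Kullback–Leibler divergence, define

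$$k_n=E\,\mathrm{KL}\{\mathcal L(U\mid\mathcal D)\,\|\,\lambda\},\qquad \ell=E\,\mathrm{KL}\{\mathcal L(\tau\mid S,U)\,\|\,\nu_U\}.$$

Two cases are of most interest.

1. *Fixed sampling mechanism.* Let $S$ and $U=u$ be fixed and arbitrary, and let $\tau\sim\nu_u$. Then $k_n=\log(1/\lambda\{u\})$ and $\ell=0$.
2. *Jointly random mechanisms.* Let $\lambda=\mathcal L(U)$ and $\nu_u=\mathcal L(\tau\mid U=u)$. With $I$ denoting mutual information, $k_n=I(U;\mathcal D)\le I(U;S,\tau)$ and $\ell=I(S;\tau\mid U)$.

The *common information* of $S$ and $\tau$ is the infimum of $I(U;S,\tau)$ over all $U$ with $I(S;\tau\mid U)=0$.

## 3 Calibration Weighting Estimator

Split the RCT into a training half and an estimation half. Draw $J$ uniformly from $\{0,\dots,N-1\}$, and let $D$ be the first $J$ training pairs $(X_i,Y_i^*)$. Using the likelihood (1), let $\nu_u^D$ be the posterior from $\nu_u$, and let $\bar\tau$ be the posterior mean from $\int\nu_u\,\lambda(du)$. Let $\hat b$ be any estimator of $b$ from the training half, with values in $[0,1]$.

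Label the estimation half $1,\dots,N$, with empirical covariate law $P_N$. For weights $q\in\mathbb R^N$, define the imbalance and a pooled norm by

$$\Delta(q,f)=\sum_{i=1}^Nq_if(X_i)-Q_mf,\qquad \|f\|_*^2=P_Nf^2+Q_mf^2.$$

We calibrate on the errors that $\bar\tau$ may still be making. For a law $\rho$ on CATEs, let $f_\rho=\int(\tau-\bar\tau)\,d\rho(\tau)$. Define

$$H_u(q)=\sup_{\rho,\;j\in\{1,\dots,N\}}\Big\{\frac N{2B}|\Delta(q,f_\rho)|-N\|f_\rho\|_*^2-j\,\mathrm{KL}(\rho\|\nu_u^D)-\frac Nj\int\|\tau-\bar\tau\|_*^2\,d\rho\Big\}. \tag{2}$$

This score tolerates more imbalance in $f_\rho$ when $f_\rho$ is large or when $\rho$ is implausible under $\nu_u^D$.

Fix functions $g_1=1,g_2,\dots$, bounded by one in absolute value, whose span is dense in $L_2(P)$ for every $P$. Monomials in the hyperbolic tangents of the covariates will do. The weights $\hat q$ minimize $\sum_iq_i^2$ subject to

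$$0\le q_i\le \frac BN,\qquad \max_{j\le N}|\Delta(q,g_j)|\le N^{-1/4},\qquad \int e^{H_u(q)}\lambda(du)\le N^2. \tag{3}$$

This is a convex program. If it is infeasible, put $\hat q=0$. Then compute

$$\sum_{i=1}^N\hat q_i\{Z_i(\hat b)-\bar\tau(X_i)\}+Q_m\bar\tau. \tag{4}$$

The estimator $\hat\tau$ averages (4) over the two assignments of the halves. All proofs are in the supplementary material.

**Theorem 1 (Error bound).** *Under Assumptions 1–3, for every prior, every law of the state and every $U$,*

$$E|\hat\tau-\tau_0|\le C\Big\{\frac{k_n}n+\Big(\frac{1+\ell}n\Big)^{1/2}\Big\}.$$

For example, give equal weight to $e^k$ arbitrary laws for the CATE. If one of them is correct, the error is $O(n^{-1/2}+k/n)$ uniformly over sampling mechanisms. This holds even when the CATE cannot be estimated consistently.

The theorem also controls most individual CATEs. Fix $S$ and $u$, and let $k=\log(1/\lambda\{u\})$. For any $y>0$, the CATEs at which the mean absolute error exceeds $C[k/n+\{(1+y)/n\}^{1/2}]$ have $\nu_u$-probability at most $e^{-y}$. Otherwise, conditioning $\nu_u$ on that set would give $\ell<y$ and contradict the theorem.

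A union bound over $e^k$ priors would cost $(k/n)^{1/2}$. The improvement comes from splitting $\tau-\bar\tau$ into two parts. The part due to not knowing $u$ has squared norm $O(k/n)$. The remaining posterior uncertainty may be large, but at the random time $J$ its covariance has operator norm $O(n^{-1/2})$. The cost is therefore $(k/n)^{1/2}(k/n+n^{-1/2})^{1/2}$, which is at most $k/n+n^{-1/2}$.

## 4 Semiparametric Efficiency and Optimality

### 4.1 Efficiency without a rate condition

Let

$$\varepsilon=Z(b)-\tau(X)=\frac{A\{Y-\mu_1(X)\}}{\pi_A}-\frac{(1-A)\{Y-\mu_0(X)\}}{1-\pi_A}.$$

On the scale of the trial size, the bound in Theorem 2 of Lee et al. (2023) is, for a given state,

$$V_{\rm eff}=E_P\{w(X)^2\varepsilon^2\}+\frac nm\mathrm{var}_Q\{\tau(X)\}.$$

Let $\hat V$ be the average over the two halves of $N\sum_i\hat q_i^2\{Z_i(\hat b)-\bar\tau(X_i)\}^2+(n/m)\mathrm{var}_{Q_m}(\bar\tau)$. All laws, and $p$, may vary with $n$. The following condition is the counterpart of (C1).

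**Condition 1 (Consistency).** The quantities $e_n=E\|\bar\tau-\tau\|^2$, $E\|\hat b-b\|^2$ and

$$E\inf\Big\{\Big\|w-\sum_{j\le N}\gamma_jg_j\Big\|:\ \sum_j|\gamma_j|\le N^{1/8}\Big\}$$

tend to zero.

**Theorem 2 (Efficiency).** *Suppose that Assumptions 1–3 hold, $k_n=o(n^{1/2})$ and $\ell=O(1)$.*

*(i) Under Condition 1,*

$$\hat\tau-\tau_0=\frac1n\sum_{i=1}^nw(X_i)\varepsilon_i+(Q_m\tau-\tau_0)+o_p(n^{-1/2}),\qquad \hat V-V_{\rm eff}=o_p(1).$$

*If $V_{\rm eff}$ is bounded away from zero, the coverage of $\hat\tau\pm z_{1-\alpha/2}(\hat V/n)^{1/2}$, conditional on the state, tends to $1-\alpha$ in probability.*

*(ii) If the law of the state does not vary with $n$ and $\hat b$ is universally consistent, then Condition 1 holds automatically.*

Nearest-neighbor regression in each arm gives such a $\hat b$ (Stone, 1977).

### 4.2 The optimal rate

Let $\mathcal C(k,\ell)$ contain the laws of the state for which some $U$ satisfies $I(U;S,\tau)\le k$ and $I(S;\tau\mid U)\le\ell$. Define

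$$\mathcal R_n(k,\ell)=\sup_{\Pi\in\mathcal C(k,\ell)}\ \inf_T\ E_\Pi|T-\tau_0|.$$

Here the estimator $T$ may use full knowledge of $\Pi$.

**Theorem 3 (Optimal rate and threshold).** *For all $k,\ell\ge0$ and $m\ge n$,*

$$c\min\Big\{1,\ \frac1{\sqrt n}+\frac kn+\frac{\sqrt{\ell/n}}{\log^2(2+\ell)}\Big\}\le\mathcal R_n(k,\ell)\le C\min\Big\{1,\ \frac1{\sqrt n}+\frac kn+\sqrt{\frac\ell n}\Big\}.$$

*In particular, $\mathcal R_n(k,0)$ has exact order $\min(1,n^{-1/2}+k/n)$.*

*Moreover, for every $\epsilon>0$ there are laws in $\mathcal C(\epsilon n^{1/2},0)$, satisfying Condition 1, under which $n^{1/2}(T-\tau_0)$ has no normal limit for any sequence of estimators $T$. The lower bounds hold even if $Q$ is known.*

The two measures of dependence thus behave differently. Common information can grow to order $n^{1/2}$ before the root-$n$ rate is lost. Any divergence of the mutual information alone can destroy that rate.

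### 4.3 Double robustness

Common information is symmetric in the two mechanisms. This gives a form of double robustness in which the working models are arbitrary laws on functions.

**Theorem 4 (Double robustness).** *Suppose that Assumptions 1–3 hold and that all covariate laws have densities with respect to one $\sigma$-finite measure. Let $\nu_1,\dots,\nu_r$ be laws for $\tau$, and let $\omega_1,\dots,\omega_r$ be laws for $S$. There is a single estimator $T$ such that*

$$E|T-\tau_0|\le C\{n^{-1/2}+\log(2r)/n\}$$

*whenever either (i) $S$ is fixed and arbitrary and $\tau\sim\nu_u$ for some $u$, or (ii) $\tau$ is fixed and arbitrary and $S\sim\omega_u$ for some $u$.*

One correct working model among $\exp\{O(n^{1/2})\}$ is therefore enough for the root-$n$ rate.

### 4.4 Related works

Several methods give root-$n$ inference without a correct sampling model. They restrict the outcome function to a sparse class (Athey et al., 2018), a reproducing kernel Hilbert space (Hirshberg et al., 2019), or a Donsker class (Hirshberg and Wager, 2021). Liu et al. (2023) allow either nuisance function to be the sparse one. In each case one whole function must be simple. When every $\nu_u$ is a point mass, Theorem 1 is a bound of that familiar type. Our results do not imply the worst-case Hölder theory of Robins et al. (2009), which uses a different criterion.

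At the other extreme, the root-$n$ rate under a single known prior, independent of the sampling mechanism, is essentially known. It underlies the discussion of Bayesian procedures by Robins and Ritov (1997) and Ritov et al. (2014), and it follows from kernel balancing (Kallus, 2020). Linero (2024) shows that exact independence can be an unreasonably strong belief about selection bias. Theorems 1–3 determine how much dependence, and how much uncertainty about the prior, can be tolerated. To our knowledge, the link with common information and the resulting sharp threshold are new.

Independence of mechanisms is a principle of causal discovery (Janzing and Schölkopf, 2010). The trade-off between $k$ and $\ell$ is the relaxed common information of Gastpar and Sula (2019). The term $(\ell/n)^{1/2}$ has the form of the bounds of Russo and Zou (2016) and Xu and Raginsky (2017). Breunig (2026) also uses information constraints, but between variables of one subject, to relax unconfoundedness.

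Our proofs borrow the following ideas:

- mixture prediction at a random time (Yang and Barron, 1999);
- the decay of posterior correlations (Montanari, 2008; Raghavendra and Tan, 2012);
- suprema with a quadratic offset (Vitale, 1996; Liang et al., 2015);
- moment matching for lower bounds (Wu and Yang, 2019; Zeng et al., 2024).

## 5 Examples

**Sparse confounding with a dense remainder.** Let $\tau(x)=\tanh\{\gamma^\top h(x)+\xi(x)\}$, where $h$ has $K$ components. The vector $\gamma$ has at most $s\ge1$ nonzero entries, taken from a grid of size polynomial in $n$. The random field $\xi$ follows one of polynomially many candidate laws, which are unrestricted. Fix any $\gamma$, any candidate and any sampling mechanism. A uniform $\lambda$ gives $k_n=O\{s\log(Kn)\}$ and $\ell=0$. Under Condition 1, $\hat\tau$ is efficient when $s\log(Kn)=o(n^{1/2})$. This is the usual sparsity requirement, although the CATE is not sparse.

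**A smooth shared factor.** Fix $Q$, and let $U,\xi,\zeta$ be independent random fields. Let $\tau(x)=\Psi\{U(x),\xi(x)\}$, and let the log sampling score be $\Phi\{U(x),\zeta(x)\}$ up to a constant. Suppose that $\Psi$ and $\Phi$ are bounded and Lipschitz in their first argument. Suppose also that $U$ lies in a Hölder ball of order $s$ on $[0,1]^p$, and that the prior is the law of $(U,\tau)$. Then $\ell=0$. The covering bound of Yang and Barron (1999) gives

$$k_n\le I(U;\mathcal D\mid\xi,\zeta)=O\big\{\inf_{t>0}(t^{-p/s}+nt^2)\big\}=O(n^{p/(2s+p)}).$$

Hence $s>p/2$ suffices for efficiency. The fields $\xi$ and $\zeta$ may be too rough to learn at any polynomial rate, and the law of $\zeta$ need not be known.

**All computable priors.** Index CATEs by infinite binary sequences, and let $\nu_u$ run through all computable laws on such sequences. Give weight at least $2^{-t}$ to a law with a prefix-free program of $t$ bits. For each such law and each fixed $S$, we have $k_n\le t\log 2$. One estimator is then efficient in all these cases simultaneously. We do not claim that this estimator is computable.

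## 6 Discussion

The product-rate condition can be replaced by a bound on the information that participation and treatment effect have in common. Structure belonging to one mechanism can change the variance, as in Lemma 1 of Lee et al. (2023), but under positivity it does not change the rate. Theorem 1 uses the trial outcomes only through a bounded variable with conditional mean $\tau(X)$. It therefore applies to any bounded mean under covariate shift.

The results have limits. They average over the unshared part of the CATE, and the example of Robins and Ritov (1997) shows that this cannot be strengthened to all CATEs. The information conditions are assumptions that need subject-matter support. Program (3) may be expensive for a general prior, and we have not studied it numerically. Theorem 4 is an existence result. The logarithmic gap in the $\ell$ term of Theorem 3 remains open.

# Supplementary Material

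Section S1 proves three lemmas, and Section S2 proves Theorems 1–4.

## S1 Auxiliary Results

We use two published inequalities. The Donsker–Varadhan inequality states that, for bounded $h$,

$$\int h\,d\rho\le\mathrm{KL}(\rho\|\nu)+\log\int e^h\,d\nu. \tag{S1}$$

The infimum-convolution inequality (Bobkov and Götze, 1999) states that, for a standard Gaussian vector $G$ and a Lipschitz function $\phi$,

$$E\exp\big[\inf_z\{\phi(z)+|G-z|^2/2\}\big]\le\exp\{E\phi(G)\}. \tag{S2}$$

The suprema over $\rho$ below are measurable. Indeed, they are unchanged if $d\rho/d\nu_u^D$ is restricted to normalized positive rational simple functions on a countable generating algebra.

**Lemma S1 (Feasibility).** *The weights $q_i^\circ=w(X_i)/N$ satisfy (3) with probability at least $1-C/N$.*

*Proof.* Condition on $S$ and $D$. The first constraint holds by Assumption 3. By Hoeffding's inequality, the second fails with probability at most $4N\exp\{-N^{1/2}/(8B^2)\}\le C/N$. For the third, Markov's inequality shows that it suffices to prove $Ee^{H_u(q^\circ)}\le2N$ for each $u$.

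Fix $u$ and $j$, and put $c_0=(2/\pi)^{1/2}>1/2$. Let $H^\pm$ be the supremum over $\rho$ in (2) at $q^\circ$, with $|\Delta|/2$ replaced by $\pm c_0\Delta$. Since $H_u(q^\circ)$ is at most the maximum of these $2N$ variables, it suffices to show that $Ee^{H^\pm}\le1$.

Draw $X_1',\dots,X_N'$ from the OS without replacement. Given the covariates, draw independent Bernoulli variables $\eta_i$ and $\eta_i'$ with means $w(X_i)/B$ and $1/B$. Define $a(f)\in\mathbb R^N$ by $a_i(f)=\eta_if(X_i)-\eta_i'f(X_i')$. Writing $E'$ for the average over these auxiliary draws only, we have

$$E'\sum_ia_i(f)=\frac NB\Delta(q^\circ,f),\qquad E'|a(f)|^2\le2N\|f\|_*^2.$$

Put

$$\mathrm{pen}(\rho)=j\,\mathrm{KL}(\rho\|\nu_u^D)+\frac1{2j}\int|a(\tau-\bar\tau)|^2d\rho,$$

$$F(z)=\sup_\rho\{z^\top a(f_\rho)-|a(f_\rho)|^2/2-\mathrm{pen}(\rho)\}.$$

Then $H^\pm\le E'F(\pm c_0\mathbf 1)$, so $Ee^{H^\pm}\le Ee^{F(\pm c_0\mathbf 1)}$ by Jensen's inequality.

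Now let the covariates be random. The $2N$ functionals $f\mapsto\eta_if(X_i)$ and $f\mapsto\eta_i'f(X_i')$ are independent and identically distributed. Each is zero with probability $1-1/B$, and is otherwise evaluation at a draw from $Q$. Hence the $a_i$ are independent and symmetric.

It follows that $F(\pm c_0\mathbf 1)$ has the law of $F(c_0\,\mathrm{sign}\,G)$, where $G$ is an independent standard Gaussian vector. Since $E(G\mid\mathrm{sign}\,G)=c_0\,\mathrm{sign}\,G$ and $F$ is convex, $Ee^{H^\pm}\le Ee^{F(G)}$.

Finally, fix $a$ and let $\phi(z)=\sup_\rho\{z^\top a(f_\rho)-\mathrm{pen}(\rho)\}$, which is finite and Lipschitz. The inequality $(G-z)^\top v-|v|^2/2\le|G-z|^2/2$ gives

$$F(G)\le\inf_z\{\phi(z)+|G-z|^2/2\}.$$

By (S1),

$$\phi(G)\le j\log\int\exp\Big\{\frac{G^\top a(\tau-\bar\tau)}j-\frac{|a(\tau-\bar\tau)|^2}{2j^2}\Big\}d\nu_u^D(\tau).$$

The integral has mean one, so $E\phi(G)\le0$. Inequality (S2) gives $Ee^{F(G)}\le1$. ∎

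Let $D_t$ be the first $t$ training pairs, so that $D=D_J$. Let $\tau_t^\circ$ and $\Gamma_t(x,x')$ be the conditional mean and covariance kernel of $\tau$ given $(S,U,D_t)$, under the actual law. Write $\|\Gamma_t\|$ for the norm in $L_2(P\times P)$. We may assume that $k_n$ and $\ell$ are finite.

**Lemma S2 (Training step).**

*(a) $E\,\mathrm{KL}\{\mathcal L(\tau\mid S,U,D)\,\|\,\nu_U^D\}\le\ell$.*

*(b) $E\|\tau_J^\circ-\bar\tau\|^2\le2c_A^2(k_n+\ell)/N$.*

*(c) $E\|\Gamma_J\|\le C(e_n^{1/4}N^{-1/2}+N^{-1})$.*

*Proof.* (a) Given $(S,U)$, compare the actual law of $(\tau,D_t)$ with the law obtained by drawing $\tau$ from $\nu_U$ and generating $D_t$ in the same way. The expected divergence is $\ell$. By the chain rule, it is the expected divergence between the laws of $D_t$ plus the expected divergence between the posteriors. Each term is therefore at most $\ell$.

(b) Let $p^\circ$, $p_U$ and $\bar p$ be the likelihoods of all $N$ training signs given their covariates. They are integrated, respectively, against $\mathcal L(\tau\mid S,U)$, $\nu_U$ and $\int\nu_u\,\lambda(du)$. The argument for (a) gives $E\log(p^\circ/p_U)\le\ell$. Since $\int(p_u/\bar p)\,\lambda(du)=1$, applying (S1) to $\mathcal L(U\mid\mathcal D)$ gives $E\log(p_U/\bar p)\le k_n$.

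Thus $E\log(p^\circ/\bar p)\le k_n+\ell$. This expectation is the sum of $N$ one-step divergences. Let $\bar\tau_t$ denote $\bar\tau$ when $J=t$. At step $t+1$, the two signs have means $\tau_t^\circ(X_{t+1})/c_A$ and $\bar\tau_t(X_{t+1})/c_A$. By Pinsker's inequality, the expected divergence is at least $E\|\tau_t^\circ-\bar\tau_t\|^2/(2c_A^2)$. Averaging over $t$ proves (b).

(c) Let $v_t=E\|\tau-\tau_t^\circ\|^2$. This sequence is nonincreasing, with $v_0\le1$ and $\sum_{t<N}v_t\le Ne_n$. Conditionally on $(S,U,D_t,X_{t+1})$, equation (1) gives

$$\mathrm{cov}\{\tau_{t+1}^\circ(x),Y_{t+1}^*\}=\mathrm{cov}\{\tau(x),Y_{t+1}^*\}=\Gamma_t(x,X_{t+1})/c_A.$$

The sign has variance at most one. Hence the conditional variance of $\tau_{t+1}^\circ(x)$ is at least the square of the right side. Integrating gives $E\|\Gamma_t\|^2\le c_A^2(v_t-v_{t+1})$.

For any integer $1\le t_0\le N$, split the sum at $t_0$ and apply the Cauchy–Schwarz inequality:

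$$E\|\Gamma_J\|\le\frac{c_A}N\sum_{t<N}(v_t-v_{t+1})^{1/2}\le\frac{c_A}N\{t_0^{1/2}+(Nv_{t_0})^{1/2}\}.$$

Use $v_{t_0}\le Ne_n/t_0$ and take $t_0=\max(1,\lceil Ne_n^{1/2}/2\rceil)$. This is at most $N$ because $e_n\le4$. ∎

**Lemma S3 (Bias).** *Let $\beta=\Delta(\hat q,\tau-\bar\tau)$. Then*

$$E|\beta|\le C\Big\{\frac{k_n+\ell+\log n}n+e_n^{1/4}\Big(\frac{1+\ell}n\Big)^{1/2}\Big\}.$$

*Proof.* By Lemma S1, infeasibility contributes at most $C/N$.

Let $\mathcal G$ be generated by $S$, $U$, $D$, the estimation covariates and the OS. Then $\hat q$ and $\bar\tau$ are $\mathcal G$-measurable, and $\mathcal L(\tau\mid\mathcal G)=\mathcal L(\tau\mid S,U,D)$. Let $\sigma$ indicate whether $\beta\ge0$, and choose $\rho=\mathcal L(\tau\mid\mathcal G,\sigma)$. By linearity,

$$E(|\beta|\mid\mathcal G,\sigma)=|\Delta(\hat q,f_\rho)|.$$

For every $j\le N$, definition (2) gives

$$\frac N{2B}|\Delta(\hat q,f_\rho)|\le H_U(\hat q)+j\,\mathrm{KL}(\rho\|\nu_U^D)+\frac Nj\int\|\tau-\bar\tau\|_*^2d\rho+N\|f_\rho\|_*^2. \tag{S3}$$

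We bound the four terms in turn.

First, $u\mapsto H_u(\hat q)$ is determined by $(\mathcal D,J)$, and $J$ is independent of $(U,\mathcal D)$. By (S1) and (3), the expectation of $H_U(\hat q)$ on the feasible event is at most $k_n+2\log N$.

Second, conditioning on the binary variable $\sigma$ increases the expected divergence by $I(\tau;\sigma\mid\mathcal G)\le\log2$. Lemma S2(a) then gives $E\,\mathrm{KL}(\rho\|\nu_U^D)\le\ell+\log2$.

Third, $E\int\|\tau-\bar\tau\|_*^2d\rho=E\|\tau-\bar\tau\|_*^2\le(1+B)e_n$.

Fourth, write $f_\rho=(\tau_J^\circ-\bar\tau)+h$, where $h=E(\tau-\tau_J^\circ\mid\mathcal G,\sigma)$. Since $E(h\mid\mathcal G)=0$,

$$E\|f_\rho\|_*^2\le(1+B)E\|\tau_J^\circ-\bar\tau\|^2+E\|h\|_*^2.$$

Given $\mathcal G$, the centered variable $h$ takes at most two values, so it lies on a line in $L_2(P_N+Q_m)$. Its mean square is at most the conditional variance of $\tau$ along that line. This variance is at most the Hilbert–Schmidt norm of the covariance operator. Therefore

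$$E(\|h\|_*^2\mid\mathcal G)\le\Big\{\iint\Gamma_J^2\,d(P_N+Q_m)\,d(P_N+Q_m)\Big\}^{1/2}.$$

Separate the diagonal terms, and use $Q\le BP$, $m\ge N$ and $\Gamma_J(x,x)\le1$. Given $(S,U,D)$, the double integral has mean at most

$$(1+B)^2\Big\{\|\Gamma_J\|^2+N^{-1}\int\Gamma_J(x,x)\,dP\Big\}.$$

The last integral has expectation at most $e_n$. Lemma S2(b) and (c) now give

$$E\|f_\rho\|_*^2\le C\{(1+k_n+\ell)/N+e_n^{1/4}N^{-1/2}\}.$$

Insert the four bounds in (S3), with $j=\max(1,\lceil\{Ne_n/(1+\ell)\}^{1/2}\rceil)\le N$. Since $e_n^{1/2}\le2e_n^{1/4}$, the lemma follows. ∎

## S2 Proofs

### S2.1 Proof of Theorem 1

The error of (4) equals

$$\sum_{i=1}^N\hat q_i\{Z_i(\hat b)-\tau(X_i)\}+(Q_m\tau-\tau_0)+\beta. \tag{S4}$$

Given the state, the training step and all covariates, the first term is centered, with variance at most $B^2c_A^2/N$. The second has mean square at most $1/m$. If $\ell\le n$, Lemma S3 completes the proof. If $\ell>n$, the claim holds because $|\hat\tau|\le C$. ∎

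### S2.2 Proof of Theorem 2

(i) Lemma S3 gives $E|\beta|=o(n^{-1/2})$. We next show that $\hat q$ approaches $q^\circ$.

When $q^\circ$ is feasible, $|\hat q|^2\le|q^\circ|^2$. For $f=\sum_{j\le N}\gamma_jg_j$ with $\sum_j|\gamma_j|\le N^{1/8}$, the first two constraints in (3) then give

$$N|\hat q-q^\circ|^2\le2\sum_i(q_i^\circ-\hat q_i)w(X_i)\le4N^{-1/8}+2B\,P_N|w-f|.$$

Always $N|\hat q-q^\circ|^2\le B^2$. Take expectations given $S$, minimize over $f$, and use Lemma S1 and Condition 1. This gives $E(N|\hat q-q^\circ|^2)\to0$.

The difference between the first term of (S4) and $\sum_iq_i^\circ\varepsilon_i$ is conditionally centered. Its conditional variance is at most

$$C\{|\hat q-q^\circ|^2+N^{-1}P_N(\hat b-b)^2\},$$

whose expectation is $o(1/n)$. Averaging over the two halves proves the expansion.

The variables $N\hat q_i$, $Z_i(\hat b)-\bar\tau(X_i)$ and $\bar\tau(\tilde X_i)$ are uniformly bounded. They converge in empirical mean square to $w(X_i)$, $\varepsilon_i$ and $\tau(\tilde X_i)$. Chebyshev's inequality therefore gives $\hat V-V_{\rm eff}=o_p(1)$.

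Given the state, the leading term is a sum of independent centered variables bounded by $C/n$, with total variance $V_{\rm eff}/n$. The Berry–Esseen bound thus applies uniformly over states. By Markov's inequality, the conditional probability that either scaled remainder exceeds a fixed level tends to zero in probability. The coverage statement follows.

(ii) By Lemma S2(b), $e_n=N^{-1}\sum_{t<N}v_t+o(1)$. Since $\tau_t^\circ$ is a conditional mean, $v_t$ is at most the mean squared error of a clipped nearest-neighbor regression of $c_AY^*$ on $X$. That error tends to zero in every state (Stone, 1977), so $e_n\to0$ by dominated convergence. The other two parts of Condition 1 follow in the same way, from the consistency of $\hat b$ and the density of the span of the $g_j$. ∎

### S2.3 Proof of Theorem 3

For the upper bound, apply Theorem 1 with $\lambda=\mathcal L(U)$ and $\nu_u=\mathcal L(\tau\mid U=u)$. The estimator $T=0$ gives the bound one.

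For the lower bound, it suffices to treat the three terms separately. Use binary outcomes with $\mu_1=(1+\tau)/2$ and $\mu_0=(1-\tau)/2$. Then $R=(2A-1)(2Y-1)$ is a sign with conditional mean $\tau(X)$, and $A$ is independent of $(X,R)$. In each construction $Q$ is fixed, so only the pairs $(X_i,R_i)$ are informative. Finite covariate spaces are embedded in $\mathbb R^p$. Let $\sigma$ be a uniform random sign.

**The term $n^{-1/2}$.** Take $P=Q$ and $\tau\equiv\sigma/(4n^{1/2})$. This law lies in $\mathcal C(0,0)$. By Pinsker's inequality, the two laws of the data are within total variation $1/2$. Hence the risk is at least $cn^{-1/2}$.

**The term $k/n$.** We may assume $k\ge1$. Put $d=\min(\lfloor k\rfloor,n)$ and $\kappa=d/(4n)$. Let $Q$ put mass $1-\kappa$ at a point $o$ and spread mass $\kappa$ uniformly over pairs $(x,t)\in\mathbb F_2^d\times\mathbb F_2$.

Draw $U$ uniformly from $\mathbb F_2^d$, independently of $\sigma$, and put $\chi(x,t)=(-1)^{U\cdot x+t}$. At $o$, set $dP/dQ=1$ and $\tau=0$. Elsewhere, set

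$$dP/dQ=1+\chi/2,\qquad\tau=\sigma(\chi-1/2)/2.$$

Then $w\le2$ and $\tau_0=-\sigma\kappa/4$. The variable $U$ determines $S$ and has entropy at most $k$, so this law lies in $\mathcal C(k,0)$.

Compare it with the null law, under which $P=Q$ and $\tau=0$. Let $\mathcal E$ be the event that the vectors $x_i$ of the patients outside $o$ are linearly independent. A union bound over subsets of these patients shows that $\mathcal E$ fails with null probability at most

$$(1+\kappa)^n2^{-d}\le e^{-0.4d}.$$

For fixed data in $\mathcal E$, the values of $\chi$ at those patients are independent uniform signs when $U$ is uniform. For such a sign,

$$E\big[(1+\chi/2)\{1+R\sigma(\chi-1/2)/2\}\big]=1.$$

Thus, for either value of $\sigma$, the law of the data averaged over $U$ coincides with the null law on $\mathcal E$. Every estimator has risk at least $(1-e^{-0.4d})\kappa/4\ge c\min(1,k/n)$.

**No normal limit.** Take $k=\epsilon n^{1/2}$ in the last construction. Condition 1 holds with the true prior and $\hat b=1/2$, because $P\{o\}\to1$. The data are asymptotically independent of $\sigma$ in total variation, and $n^{1/2}\tau_0\to-\sigma\epsilon/16$.

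The characteristic function of $n^{1/2}(T-\tau_0)$ at $t$ therefore has modulus at most $|\cos(t\epsilon/16)|+o(1)$. It tends to zero at $t=8\pi/\epsilon$, which excludes every normal limit.

**The term in $\ell$.** By the first construction, we may assume that $\ell$ exceeds a large absolute constant. Put $L=\lceil\log\ell\rceil$, so that $L!\ge100\ell$. For $1\le j\le L$, define

$$\theta_j=(j/L)^4,\qquad c_j=\prod_{i\le L,\ i\ne j}\frac{i^4}{i^4-j^4}.$$

Lagrange interpolation at zero gives $\sum_jc_j=1$ and $\sum_jc_j\theta_j^r=0$ for $1\le r<L$. Factoring $i^4-j^4$ gives

$$|c_j|=\frac{2(L!)^2}{(L-j)!\,(L+j)!}\prod_{i\ne j}\frac{i^2}{i^2+j^2}\le4\cdot2^{-j}.$$

Let $p_j=2^{-j}/(1-2^{-L})$ and $h_j=c_je^{\theta_j}/(12p_j)$. Then $|h_j|\le1$. Expanding the exponential gives

$$\sum_jp_jh_j\ge(1-8/L!)/12\ge1/24.$$

Take $M=2nL^4$ cells and an extra point $o$, and put $\alpha=\min\{1,(\ell/M)^{1/2}\}$. Given $\sigma$, treat the cells independently. Each receives type $j$ with probability $p_j$, and then a sign with conditional mean $\sigma\alpha h_j$. Let $\tau$ equal this sign on the cell, and let $\tau(o)=0$.

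A cell of type $j$ has intensity $\theta_j$, and $o$ has intensity $10^5n$. Let $Q$ spread mass $\kappa=10^{-5}$ uniformly over the cells and put the rest at $o$. If the total intensity of the cells is at most $10^5n$, let $P$ be proportional to the intensities. Otherwise let $P=Q$.

The total intensity of the cells has mean $2n\sum_jp_jj^4\le600n$, so the second case has probability at most $0.006$. In the first case, $P\{o\}\ge1/2$ and every cell has $P$-mass at least $\kappa/M$. Thus $w\le2$ always.

The types determine $S$, and the signs determine $\tau$. Given the types and $\sigma$, the divergence of the signs from the uniform law is at most $M\alpha^2$. Hence $I(S;\tau)\le M\alpha^2\le\ell$, and the law lies in $\mathcal C(0,\ell)$.

Consider an experiment that reports independent Poisson counts with the stated intensities, together with the sign of every occupied cell. Let $\pi_r$ be the marginal probability that a cell has count $r$. For $r\ge1$, the probability of count $r$ and sign $y$ is

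$$\frac{\pi_r+y\sigma\alpha\delta_r}2,\qquad\text{where }\ \delta_r=\frac1{12\,r!}\sum_jc_j\theta_j^r.$$

Here $\delta_r=0$ for $1\le r<L$, and $|\delta_r|\le\pi_r$ because $|h_j|\le1$. The chi-squared divergence of one cell from the case $\alpha=0$ is therefore at most $\alpha^2\sum_{r\ge L}\pi_r\le\alpha^2/L!$. Over all cells it is at most $e^{0.01}-1$. The laws for $\sigma=\pm1$ are thus within total variation $0.11$.

Order the Poisson points at random and keep the first $n$. Set $R$ equal to the cell sign, or to a fair sign at $o$. This simulates the trial exactly, unless the second case above occurs or there are fewer than $n$ points. These exceptions have total probability below $0.01$. Hence the two laws of the trial are within total variation $1/4$.

Finally, $\tau_0$ is $\kappa$ times the average cell sign. Since $M\alpha^2=\min(M,\ell)$ is large, Chebyshev's inequality gives $\sigma\tau_0\ge\kappa\alpha/48$ with probability at least $0.9$. Any estimator satisfies $\sigma T\le0$ with probability at least $3/8$. Its risk is therefore at least

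$$c\alpha=c\min\big[1,\ \{\ell/(2n)\}^{1/2}L^{-2}\big].$$

This is the required bound. ∎

### S2.4 Proof of Theorem 4

Let $\Theta$ be the set of laws of $(S,\tau)$ described in (i) and (ii). Consider estimators that are functions of $\mathcal D$ with values in $[-1,1]$. Under the dominating measure, they form the unit ball of an $L_\infty$ space, which is convex and weak-* compact.

For each law in $\Theta$, the risk is the supremum of $E\{\psi\,(T-\tau_0)\}$ over measurable functions $\psi(\mathcal D,S,\tau)$ with $|\psi|\le1$. It is therefore convex and weak-* lower semicontinuous in $T$. It is also linear under mixing of laws.

The minimax theorem of Fan (1953) allows minimum and supremum to be exchanged for a function that is convex and lower semicontinuous on a compact convex set and concave in its other argument. Consequently, the minimax risk over $\Theta$ is attained and equals the supremum of the Bayes risks of finite mixtures from $\Theta$.

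In such a mixture, let $U$ record the index $u$ and whether (i) or (ii) holds. Given $U$, one mechanism has its specified law regardless of the other, so the two are independent. Moreover, $U$ has entropy at most $\log(2r)$.

The proof of Theorem 1 is unchanged if $Z_i(\hat b)$ is replaced by $c_AY_i^*$. Average the resulting estimator over the random training sizes and clip it to $[-1,1]$. This gives a function of $\mathcal D$ with Bayes risk at most $C\{n^{-1/2}+\log(2r)/n\}$. ∎
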